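# A Short Proof of the Threshold Structure for Channel Sensing with an Energy Harvesting Transmitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discounted throughput problem of Abad, Ercetin and Gündüz is revisited. A transmitter with a finite battery and i.i.d. energy arrivals uses a two-state Markov channel, which it can sense at a cost in time and energy. Their main theorem states that the optimal policy is of threshold type in the belief, with battery-dependent thresholds. We give a short proof from convexity and one contraction inequality. It covers all parameter values and shows that finitely many thresholds suffice. When the bad channel state carries no data, four thresholds suffice. The three-threshold form previously stated for this special case holds at a given battery state exactly when an explicit inequality does, and we show that this inequality can fail.

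## I. Introduction

An energy harvesting (EH) transmitter must divide a scarce, random energy supply between sending data and learning about its channel. Abad, Ercetin and Gündüz [1] model this trade-off as a partially observable Markov decision process (POMDP). The state consists of the battery content and the belief that the channel is good. Their main result [1, Theorem 1] is that, at each battery state, the optimal action is selected by thresholds on the belief.

The proof in [1] establishes convexity of the value function by induction on the horizon, one action at a time. It deduces that each action that reveals the channel is optimal on an interval. A further induction, over seven actions, is used to locate one of these intervals. The boundary between the two actions that reveal nothing is not analyzed, and the number of thresholds is left possibly infinite.

In this paper the theorem follows from two lemmas of a few lines each. The first gives convexity and the intervals. The second shows that the value function is affine on either side of the stationary belief, which leads to finitely many thresholds. We need no finite-horizon approximation, no monotonicity, and no assumption on the sign of the channel correlation. The whole proof is Section IV-A with Appendices A and B.

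One further assertion of [1] is not recovered, because it is false. It says that high-rate transmission, when affordable, is optimal if the channel is known to be good. It is not part of the statement of the main theorem, but it appears in its proof and in the statement of the special case [1, Theorem 2]. Section IV-B corrects the special case. Appendix C gives the counterexample and plays no role in the proof of either theorem.

### A. Related Work

The special case also appears in [2], which refers to [1] for the proof. Occasional sensing of a Gilbert–Elliott channel without an energy cost is studied in [3]. In [4], an EH transmitter is scheduled with channel state information available in every slot. Thresholds in the time since the last observation are obtained in [5] for a two-action restart model.

Our Lemma 1 is classical. The representation of a POMDP value function as an upper envelope of affine functions is standard [6]. Its use to obtain convex action regions goes back to Ross [7]; see also Lovejoy [8].

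Over an infinite horizon, Sondik [9] proves piecewise linearity for finitely transient policies, a hypothesis that we do not impose. The closest idea to our finiteness argument is due to Feinberg and Shwartz [10]. They show that finite models with several discount factors have optimal policies that are eventually stationary. Here the deviation of the belief from stationarity decays geometrically and acts like a second discount factor. We use the analogy but not their theorem.

## II. System Model

### A. Channel and energy harvesting models

The model is that of [1]. The channel state $G_t$ is a Markov chain on $\{0,1\}$, where 1 is GOOD and 0 is BAD, with $\Pr[G_{t+1}=1\mid G_t=i]=\lambda_i\in[0,1]$. A slot can carry $R_2$ bits if GOOD and $R_1$ bits if BAD, where $0\le R_1<R_2$.

At the end of each slot, $m\in\{0,\dots,M-1\}$ energy units arrive with probability $q_m$, independently of everything else. The battery holds at most $B_{\max}$ units. A full slot of activity costs $\mathcal E_T$ units. Sensing takes a fraction $\tau\in(0,1)$ of a slot and costs $\mathcal E_S=\tau\mathcal E_T$ units. Both costs are positive integers.

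### B. Transmission protocol

With $b\ge\mathcal E_T$ units in the battery there are five actions.

- $D$: stay idle.
- $L$: send $R_1$ bits, which always succeeds.
- $H$: send $R_2$ bits, which succeeds only if the channel is GOOD. Feedback reports the outcome.
- $OD$: sense, then send $(1-\tau)R_2$ bits if GOOD and stay idle if BAD.
- $OT$: sense, then send $(1-\tau)R_2$ bits if GOOD and $(1-\tau)R_1$ bits if BAD.

If $\mathcal E_S\le b<\mathcal E_T$, only $D$ and $OD$ are available, and $OD$ senses without sending. If $b<\mathcal E_S$, only $D$ is available. We call $H$, $OD$ and $OT$ *revealing*, since they disclose $G_t$. We call $D$ and $L$ *blind*.

## III. POMDP Formulation

A policy $\pi$ assigns an available action to every observed history. Fix $\beta\in[0,1)$. For initial battery state $b$ and belief $p=\Pr[G_0=1]$, let

$$V^\pi(b,p)=\mathbb E\sum_{t\ge0}\beta^t\,(\text{bits delivered in slot }t),\qquad V=\sup_\pi V^\pi. \tag{1}$$

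A revealing action makes the next belief $\lambda_1$ or $\lambda_0$. A blind action makes it $J(p)=\lambda_0+\kappa p$, where $\kappa=\lambda_1-\lambda_0$.

By standard discounted dynamic programming [9], [11], $V$ is the unique bounded solution of

$$V(b,p)=\max_{A\text{ available}}V_A(b,p), \tag{2}$$

and choosing a maximizer in every state is optimal. Write $W(c,p)=\beta\sum_m q_mV(\min(c+m,B_{\max}),p)$. The action values are

$$V_D(b,p)=W(b,J(p)), \tag{3}$$

$$V_L(b,p)=R_1+W(b-\mathcal E_T,J(p)), \tag{4}$$

$$V_H(b,p)=p[R_2+W(b-\mathcal E_T,\lambda_1)]+(1-p)W(b-\mathcal E_T,\lambda_0), \tag{5}$$

$$V_{OT}(b,p)=V_H(b,p)-p\tau R_2+(1-p)(1-\tau)R_1, \tag{6}$$

$$V_{OD}(b,p)=p[(1-\tau)R_2+W(b-\mathcal E_T,\lambda_1)]+(1-p)W(b-\mathcal E_S,\lambda_0). \tag{7}$$

For $\mathcal E_S\le b<\mathcal E_T$, equation (7) is replaced by

$$V_{OD}(b,p)=pW(b-\mathcal E_S,\lambda_1)+(1-p)W(b-\mathcal E_S,\lambda_0). \tag{8}$$

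In particular, $V_A$ is affine in $p$ whenever $A$ is revealing.

## IV. The Structure of the Optimal Policy

### A. General Case

For an action $A$ available at $b$, the beliefs at which it is optimal form the set

$$\Phi_A^b=\{p\in[0,1]:V(b,p)=V_A(b,p)\}. \tag{9}$$

The first lemma settles the revealing actions.

**Lemma 1.** *Each $V(b,\cdot)$ is convex and continuous. If $A$ is revealing, then $\Phi_A^b$ is a closed interval, possibly empty.*

*Proof.* See Appendix A. ∎

The second lemma is what we need for the blind actions.

**Lemma 2.** *Let $\mathcal I$ be a family of closed subintervals of $[0,1]$ such that $J(I)\in\mathcal I$ whenever $I\in\mathcal I$. Suppose that, for every $I\in\mathcal I$ and every $b$, some action is optimal at both endpoints of $I$. Then every $V(b,\cdot)$ is affine on every $I\in\mathcal I$.*

*Proof.* See Appendix B. ∎

We can now prove [1, Theorem 1], with finiteness added.

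**Theorem 1.** *For every battery state $b$ there are finitely many thresholds $0=\rho_0(b)<\dots<\rho_{N(b)}(b)=1$ such that, on each $[\rho_{i-1}(b),\rho_i(b)]$, one action is optimal throughout. Every $\Phi_A^b$ is a finite union of closed intervals, and is a single interval or empty for $A\in\{OD,OT,H\}$.*

*Proof.* It suffices to show that every $V(b,\cdot)$ is piecewise affine, always meaning with finitely many pieces. The same then holds for $V-V_A$ by (3)–(8). Its zero set $\Phi_A^b$ is therefore a finite union of closed intervals, whose endpoints are the thresholds. The last assertion is Lemma 1.

Suppose $|\kappa|<1$, so that $J$ contracts $[0,1]$ to a fixed point $p^*$. There are finitely many battery states and actions. By continuity, there is thus a $\delta>0$ such that any action optimal at $(b,p)$ with $|p-p^*|\le\delta$ is also optimal at $(b,p^*)$. Lemma 2 applies to the intervals joining $p^*$ to these beliefs $p$. Hence every $V(b,\cdot)$ is piecewise affine near $p^*$, and so on $J^n([0,1])$ for some $n$. By (2)–(8), this property passes from $J^{i+1}([0,1])$ to $J^i([0,1])$. After $n$ steps it holds on $[0,1]$.

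Suppose $|\kappa|=1$, so that $J(J(p))=p$. Color each $p$ by the list of optimal actions at $(b,p)$ and at $(b,J(p))$, for all $b$. If two beliefs have the same color, Lemma 2 applies to the interval between them together with its image under $J$. Hence $V(b,\cdot)$ is affine on the convex hull of each color class. These finitely many intervals cover $[0,1]$. ∎

### B. Special Case: $R_1=0$

Now $V_{OT}\le V_H$ by (6), and $V_L\le V_H$ by convexity of $W$. As in [1], we can therefore discard $L$ and $OT$. The action $OD$ is called $O$ there.

**Theorem 2.** *Let $R_1=0$. Any of the intervals in (i) and (ii) may be empty.*

*(i) If $\mathcal E_S\le b<\mathcal E_T$, then $[0,1]$ splits into three consecutive intervals on which $D$, $OD$, $D$ are optimal, in this order.*

*(ii) If $b\ge\mathcal E_T$, it splits into five consecutive intervals on which $D$, $OD$, $D$, $H$, $D$ are optimal, in this order.*

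*(iii) If $b\ge\mathcal E_T$, the three-threshold form of [1, Theorem 2], namely $D$, $OD$, $D$, $H$ with $H$ used at $p=1$, is optimal at $b$ if and only if*

$$W(b,\lambda_1)-W(b-\mathcal E_T,\lambda_1)\le R_2. \tag{10}$$

*Proof.* Part (i) is Lemma 1. For (ii), the function $V_H-V_{OD}$ is affine and equals $\tau R_2>0$ at $p=1$. It is nonnegative at any point of $\Phi_H^b$, and hence positive to the right of that point. So the interval $\Phi_{OD}^b$ lies to the left of the interval $\Phi_H^b$, and $D$ is optimal elsewhere. For (iii), inequality (10) says that $V_H(b,1)\ge V_D(b,1)$, which is equivalent to $1\in\Phi_H^b$. ∎

Since $0\le W\le\beta R_2/(1-\beta)$, inequality (10) always holds when $\beta\le1/2$.

In [1], optimality of $H$ at $p=1$ is justified by reference to the different model of [4] and by the bound $V(b+(1-\tau)\mathcal E_T,p)-V(b,p)<(1-\tau)R_2$ of [1, Lemma 4]. That bound fails: with no energy arrivals, $b=\mathcal E_S$ and $p=1$, its left side equals $R_2$. The next result shows that no other argument can replace it.

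**Proposition 1.** *There are parameters with $R_1=0$ and $0<\lambda_0<\lambda_1<1$, and a battery state $b\ge\mathcal E_T$, for which (10) fails. Thus $D$ is the only optimal action at $(b,1)$.*

*Proof.* See Appendix C. ∎

## V. Conclusions

The threshold theorem of [1] follows from convexity and one contraction inequality, and the number of thresholds is always finite. For $R_1=0$, four thresholds suffice, and the three-threshold form of [1] holds exactly under (10). Our counterexample to (10) uses extreme parameters and does not call the numerical results of [1] into question. We have not decided whether a nonempty $\Phi_H^b$ can end before $p=1$, so we do not know whether a fourth threshold is ever needed.

## Appendix A: Proof of Lemma 1

Conditioning on $G_0$ gives $V^\pi(b,p)=pV^\pi(b,1)+(1-p)V^\pi(b,0)$. Thus $V(b,\cdot)$ is a supremum of affine functions whose slopes are at most $R_2/(1-\beta)$ in absolute value, so it is convex and Lipschitz. If $A$ is revealing, $V-V_A$ is convex and continuous in $p$. Its sublevel set $\Phi_A^b=\{V-V_A\le0\}$ is therefore a closed interval. ∎

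## Appendix B: Proof of Lemma 2

Define the *gap* of a convex function on an interval as the largest amount by which its chord exceeds it there. Let $\Gamma<\infty$ be the supremum of the gaps of $V(b,\cdot)$ over all $b$ and all $I\in\mathcal I$.

Fix $b$ and $I$, and let $A$ be optimal at both endpoints. Then $V(b,\cdot)\ge V_A(b,\cdot)$ and the two functions have the same chord. So the gap of $V$ is at most that of $V_A$. The latter is zero if $A$ is revealing. If $A$ is blind, it is at most $\beta\Gamma$ by (3) and (4), because $J$ is affine and $J(I)\in\mathcal I$. Hence $\Gamma\le\beta\Gamma$, and $\Gamma=0$. ∎

## Appendix C: Proof of Proposition 1

In the example, the transmitter can afford one transmission in slot 0 and a second in slot 2. If it postpones the first to slot 1, a failure there warns it to keep the energy of the second. That energy pays for two probes and, because of rounding in the next large arrival, still yields an extra transmission. It is therefore worth more than $R_2$.

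### 1) Parameters

Take $R_1=0$, $R_2=1$ and $\tau=1/3$. Fix a sufficiently small $r>0$, put $\Lambda=\ln(1/r)$, and then take $n$ sufficiently large. Set

$$\mu:=\lambda_0=n^{-2},\qquad q:=r\mu,\qquad \eta:=1-\beta=n^{-3},\qquad \varepsilon:=1-\lambda_1=\frac{\eta}{r^2\Lambda}.$$

Thus $\eta/q=1/(rn)$ and $\varepsilon/\mu=1/(r^2\Lambda n)$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ with $r$ fixed, while $\lesssim$ hides an absolute constant.

For a large integer $\nu$, let $\mathcal E_S=\nu^3$, $B_{\max}=15\nu^3-\nu$ and $b=6\nu^3-2$. An arrival is a *burst* of $9\nu^3-\nu$ units with probability $q$, and one unit otherwise. Call $\lfloor\text{battery}/\nu^3\rfloor$ the *level*. It determines the available actions, and during the first $\nu$ slots it obeys the following rules.

- It starts at 5. A slot with a transmission costs 3, and sensing alone costs 1.
- A burst adds 9, subject to a cap of 14.
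- As the only exception, if slots 0 and 1 bring no burst, the level rises by 1 at the start of slot 2, and the first burst then adds only 8.

Slots after the first $\nu$ contribute at most $\beta^\nu/\eta$, which vanishes as $\nu\to\infty$. It therefore suffices to prove $V_D>V_H$ at belief 1 in slot 0 of the system that follows these rules forever.

Let $T\ge1$ be the geometric waiting time for the next burst. For $0\le t\le\infty$,

$$\kappa^t(1-p)\le1-J^t(p)\le\kappa^t(1-p)+\varepsilon\min(t,1/\mu), \tag{11}$$

$$1-\mathbb E\beta^{t\wedge T}=\frac{\eta}{\eta+\beta q}\bigl(1-\beta^t(1-q)^t\bigr). \tag{12}$$

To *wait $t$ slots* will mean to defer for $t\wedge T$ slots. We write $\hat f(p)=pf(1)+(1-p)f(0)$. If the slopes of $f$ lie in $[0,\sigma]$, then $\hat f(p)-f(p)\le\sigma(1-p)$.

### 2) The value after the first burst

Write the level as $3k+j$, with $0\le k\le4$ and $0\le j\le2$. A burst sends $(k,j)$ to $(k+3,j)$ if $k\le1$. Otherwise it *overflows* and leads to $(4,2)$.

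Let $U(k,j,p)$ be the value when sensing is forbidden for $k\ge1$, and let $U_D$ be the corresponding value of deferring. Then $H$ has value $p+\hat U_D(k-1,j,p)$, and sensing at $k=0$ has value $\hat U_D(0,j-1,p)$. By value iteration, $U$ is convex in $p$ and nondecreasing in each argument. For monotonicity in $k$, note that $H$ at $(1,j)$ dominates sensing at $(0,j)$.

*Dependence on $p$.* Let $w=\max_{k,j}[U(k,j,1)-U(k,j,0)]$. Revealing actions have slope at most $1+w$, and deferring multiplies the largest slope by at most $\beta$. So all slopes of $U$ are at most $1+w$.

Deferring for $m=\lceil\Lambda/\mu\rceil$ slots raises belief 0 to at least $1-2r$. Since $U\le4+3q/\eta$, we get $w\le m\eta(4+3q/\eta)+2r(1+w)$. Hence

$$w\le4r\Lambda,\qquad\text{and all slopes of }U\text{ are at most }2. \tag{13}$$

The largest slope $\sigma$ of the functions $U_D(0,j,\cdot)$ also bounds the slopes of $U(0,j,\cdot)$. Thus $\sigma\le\kappa(\sigma+2q)$, so $\sigma\le2r$ and

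$$\hat U_D(0,j,p)-U_D(0,j,p)\le2r(1-p). \tag{14}$$

*Dependence on $j$.* Let $F(k,j,p)=U(k,j,p)-U(k,0,p)$, and follow an optimal policy from $(k,j,p)$. If it uses $D$ or $H$, copying the action at $(k,0,p)$ gives $F\le\beta\,\mathbb EF(\text{next state})$, where $F$ is replaced by zero on overflow. If it senses, deferring at $(0,0,p)$ gives the same bound with the extra term $2r(1-p)$, by (14).

Here $1-p$ is the probability of sensing BAD, and at most two sensings precede the first overflow. Iterating gives

$$0\le F\le4r\,\mathbb E\beta^\zeta\le4r, \tag{15}$$

where $\zeta$ is the first slot in which a BAD observation leaves $k=0$. We set $\zeta=\infty$ if there is no such slot before the first overflow.

*Dependence on $k$.* Let $\Delta=\sup[U(k+1,j,p)-U(k,j,p)]$. If the optimal action at $(k+1,j)$ can be copied at $(k,j)$, the difference is at most $\beta\max(\Delta,4r)$. The term $4r$ covers a burst that leads to the pair $(4,2)$, $(4,j)$. Otherwise $k=0$ and the action is $H$, and (14) bounds the difference by $p+2r(1-p)\le1$. Hence

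$$U(k+1,j,p)\le U(k,j,p)+1. \tag{16}$$

The same bound holds after a common burst, and so for $U_D$.

Put $g_j=U(0,j,1)$. By (13), (15) and (16), all values of $U$ are $g_0+O(1)$, and $g_0=O(n)$. Since $q$, $\eta g_0$ and $|J(p)-p|$ are $O(n^{-2})$, we have $U_D=U+O(n^{-2})$. By (16), $H$ is optimal at belief 1 when $k\ge1$. Therefore, for $k\ge1$,

$$U(k,j,1)=1+U_D(k-1,j,1)=g_j+k+O(n^{-2}), \tag{17}$$

$$\text{the value of }H\text{ at }(k,j,p)\text{ is at most }U(k,j,1)-(1-p). \tag{18}$$

*Removing the restriction.* Sensing at $k\ge1$ would yield $U(k,j,1)-1/3$ if GOOD, and the value of $U_D$ at belief 0 one level lower if BAD. The first is at most $U(k,j,0)$ by (13). So is the second, by monotonicity if $j\ge1$, and by (13), (15) and (17) if $j=0$. Thus $U$ solves the unrestricted Bellman equation and is the true value after the first burst.

### 3) A sharper bound on $g_2-g_0$

Follow a stationary optimal policy of the restricted problem from $(0,2,1)$. By (18), any $H$ that it uses fails with conditional probability at most $w$.

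Suppose that at $(k,j,\lambda_1)$, with $k\ge1$, it waits $t\ge1$ slots before using $H$. By (16), its value is at most $U_D(k-1,j,\lambda_1)+\mathbb E\beta^{t\wedge T}$. By convexity, using $H$ at once gives at least $U_D(k-1,j,\lambda_1)+1-\varepsilon$. Hence $t=O(1)$ by (12). So an $H$ that follows a success, with no burst in between, fails with probability $O(n^{-3})$.

If the action at $\zeta$ is a sensing, the previous observation was GOOD or there was none. By (11), this case has probability at most $2\varepsilon/\mu$.

Otherwise $\zeta$ ends a maximal run of consecutive failed transmissions. Consider the first transmission of this run. If no burst separates it from the previous observation, it follows a success and the last bound applies. If a burst separates it from the previous observation, or from the start, then $k\ge3$. In that case the run contains at least three failures, the first of conditional probability at most $\varepsilon/\mu$.

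Any given transmission thus starts such a run with probability at most $w^2\varepsilon/\mu+O(n^{-3})$. The expected discounted number of transmissions is at most $3q/\eta$. Consequently

$$\mathbb E\beta^\zeta\le\frac{2\varepsilon}{\mu}+\frac{3q}{\eta}\Bigl(\frac{w^2\varepsilon}{\mu}+O(n^{-3})\Bigr)\lesssim r\Lambda,$$

and (15) gives

$$g_2-g_0\lesssim r^2\Lambda. \tag{19}$$

### 4) The value of stored energy in a BAD state

We have $g_0=\mathbb E[\beta^TU(3,0,J^T(1))]$, so $g_0(1-\mathbb E\beta^T)=3+o(1)$. By (12), uniformly in $t\le\infty$,

$$g_j\,\mathbb E\beta^{t\wedge T}=g_j-3\Pr[T\le t]+o(1). \tag{20}$$

Discounting a bounded term up to time $T$ changes its mean by $o(1)$. In particular, all optimal values before the first burst are also $g_0+O(1)$.

Consider slot 2 or a later slot, with no burst so far. The value at level 0 is

$$Z(p)=\mathbb E[\beta^TU(2,2,J^T(p))].$$

It is convex, with slopes between 0 and $2\,\mathbb E\kappa^T\le2r$. Let $Y$ be the value at level 3 and belief $\lambda_0$.

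*Upper bound on $Z(0)$.* From $(2,2,p)$ an optimal policy waits some $t\le\infty$ slots, and then uses $H$ if no burst has come. By (17), (18) and (20),

$$U(2,2,p)\le g_2+2-\Pr[T\le t]-\Pr[T>t]\,(1-J^t(p))+o(1).$$

Suppose $1-p\ge\sqrt r$. If $t\ge\Lambda/(4\mu)$, then $\Pr[T\le t]\ge r\Lambda/5$. Otherwise $1-J^t(p)\ge r^{3/4}-o(1)\ge r\Lambda/5$. In both cases the subtracted terms total at least $r\Lambda/5$.

The belief $p=J^T(0)$ satisfies $1-p\ge\sqrt r$ when $T\le\Lambda/(3\mu)$. This event has probability at least $r\Lambda/4$. Hence, by (20),

$$Z(0)\le g_2-1-r^2\Lambda^2/20+o(1). \tag{21}$$

*Lower bound on $Y$.* Sense at once, which finds BAD with probability $1-o(1)$. Sense again $\lceil\sqrt\Lambda/\mu\rceil$ slots later if no burst has come, and defer in all other slots until the burst. After a first BAD outcome, the burst leads to level at least 9. If $P$ is the belief at that time, (13), (17) and (20) give

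$$Y\ge g_0-\mathbb E\min\{w,2(1-P)\}-o(1).$$

The expectation has three contributions.

- A burst before the second sensing contributes at most $r\sqrt\Lambda\,w+o(1)$.
- A GOOD second outcome contributes $o(1)$.
- A BAD second outcome has probability at most $e^{-\sqrt\Lambda}+o(1)$. Given this outcome, the mean is at most $r\Lambda w+2\sum_{t>\Lambda/\mu}q\kappa^t+o(1)\lesssim r^2\Lambda^2$.

The total is $\lesssim r^2\Lambda^{3/2}$. Together with (19) and (21), this shows that for $r$ small enough,

$$Y-Z(0)\ge1+3r^2\Lambda. \tag{22}$$

### 5) Slots 1 and 0

Let $X_\ell$ be the value in slot 1 at level $\ell\in\{2,5\}$ and belief $\lambda_1$, with no burst so far. We first identify an optimal policy for $X_2$. Deferring once and then using $H$ gives, by monotonicity and convexity,

$$X_2\ge Z(\lambda_1)+\beta(1-q)J(\lambda_1)=Z(\lambda_1)+1-O(n^{-2}). \tag{23}$$

A policy that senses in slot 1 cannot transmit before the first burst. Its value after that burst is at most $1+U(2,2,\cdot)$. Before the burst it senses at most three times, so its expected number of BAD outcomes is at most $9\varepsilon/\mu$. Since $\hat Z(p)-Z(p)\le2r(1-p)$, its value is at most

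$$Z(\lambda_1)+\mathbb E\beta^T+\frac{18r\varepsilon}{\mu}=Z(\lambda_1)+1-\frac{1-18/\Lambda-o(1)}{rn}.$$

This is below (23), so the optimal policy defers in slot 1. At level 3 and belief $p\ge1-\varepsilon/\mu$, sensing is worse than $H$, since it loses $p/3$ and gains $O(1-p)$.

The optimal policy therefore waits some $t\ge1$ slots and then uses $H$ if no burst has come. By (16) and $p+\hat Z(p)\le1+Z(p)$, we have $X_2\le Z(\lambda_1)+\mathbb E\beta^{t\wedge T}$. Now (12) and (23) force $t=O(n)$.

Let $\alpha_i$ be the expected reward of this policy given $G_1=i$, so that $X_2=\lambda_1\alpha_1+\varepsilon\alpha_0$. Given $G_1=0$, with probability $1-O(1/n)$ no burst interrupts the wait and the transmission fails. Hence $\alpha_0\le Z(0)+o(1)$.

From level 5, use $H$ in slot 1, which leaves level 2. After a success, continue with the policy just described. After a failure, continue optimally. This gives $X_5\ge\lambda_1(1+\alpha_1)+\varepsilon(Y-o(1))$. By (22),

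$$X_5-X_2\ge1+\varepsilon\bigl(Y-Z(0)-1-o(1)\bigr)\ge1+2\eta.$$

Finally, in slot 0 at belief 1,

$$V_D-V_H=-1+\beta(1-q)(X_5-X_2)+\beta q\,[U(4,2,\lambda_1)-U(3,2,\lambda_1)].$$

The bracket is $1+O(n^{-2})$ by (13) and (17). Therefore $V_D-V_H\ge\eta-O(n^{-4})>0$. ∎
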